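# Minimax Risk Bounds for Polyhedral Log-Concave Densities in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ independent observations from a log-concave density on $\mathbb R^d$ whose negative logarithm has a polyhedral epigraph, with at most $k$ facets and at most $N$ flags (maximal chains of faces). The affine pieces and the support are unknown. For every fixed $d$, we prove that the maximum likelihood estimator over densities with at most $k$ facets has squared Hellinger risk of order at most $(k/n)\log\{(1+N/k)\log n\}$. We prove a matching minimax lower bound throughout the effective range of $N$, provided that $k$ exceeds a dimensional constant and $k\le n^{\alpha_d-\beta}$ for a fixed $\beta>0$. Here $\alpha_1=1/5$ and $\alpha_d=(d-1)/(d+1)$ for $d\ge2$, and these exponents cannot be increased. In this range, with only $k$ restricted, the minimax rate is $k\log\log n/n$ for $d\le2$ and $k(\log k+\log\log n)/n$ for $d\ge3$. A penalized likelihood estimator attains these rates without knowledge of $k$ or $N$. The main tool is a local bracketing bound, obtained by expanding each facet of a candidate density along a flag of a reference density.

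**Keywords:** Log-concave density estimation; maximum likelihood; minimax rates; iterated logarithm; flags of polyhedra; bracketing entropy.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent with a log-concave density $f_0$ on $\mathbb R^d$. To a function $f\ge0$ attach the epigraph of $-\log f$,
$$P_f=\{(x,y)\in\mathbb R^d\times\mathbb R: e^{-y}\le f(x)\}.$$
Call a density $f$ *polyhedral* if $P_f$ is a convex polyhedron. Equivalently, $\log f$ is a minimum of finitely many affine functions on a polyhedral support, which may be unbounded. We use two measures of complexity:

1. $k(f)$, the number of facets of $P_f$. This is the number of affine pieces plus the number of facets of the support.
2. $N(f)$, the number of *flags* of $P_f$, that is, of maximal chains of nonempty faces.

The corresponding models are
$$\mathcal F_k=\{f:k(f)\le k\},\qquad \mathcal F_{k,N}=\{f\in\mathcal F_k:N(f)\le N\}.$$
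The loss is $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

Gao, Han and Zhang [2020] showed that nondecreasing sequences with $k\ge2$ constant pieces have minimax risk of order $k\log\log(16n/k)$ in standard Gaussian noise. Least squares restricted to $k$ pieces attains this rate. An early version of their paper asks whether the known bounds for other shape constraints can be improved similarly, and cites log-concave density estimation as one case. We answer this question in every dimension.

### 1.1 Polyhedral log-concave model: upper and minimax lower bounds

Define
$$r_n(k,N)=k\log\{(1+N/k)\log(16n)\},\qquad 
N_d(k)=\begin{cases}12k,&d\le2,\\ k^{d+1},&d\ge3.\end{cases}$$
Every polyhedral density satisfies $k(f)\le N(f)\le N_d(k(f))$, by Lemma 5.1. Put $\alpha_1=1/5$ and $\alpha_d=(d-1)/(d+1)$ for $d\ge2$, and fix $\beta>0$. Our main result is that, for large $n$,
$$\inf_{\hat f}\sup_{f_0\in\mathcal F_{k,N}}\mathbb E\,d_H^2(\hat f,f_0)\asymp\frac{r_n(k,N)}n \tag{1}$$
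whenever
$$k_0(d)\le k\le n^{\alpha_d-\beta},\qquad k\le N\le N_d(k). \tag{2}$$
The constants depend only on $d$ and $\beta$. The upper bound holds for every $k\ge d+1$. It is attained, simultaneously for all $N$, by the maximum likelihood estimator (MLE) over $\mathcal F_k$.

We compare (1) with three lines of earlier work.

(i) For $d=1$, Kim, Guntuboyina and Samworth [2018] proved that the unrestricted log-concave MLE has risk $O(k\log^{5/4}n/n)$ at densities with $k$ log-affine pieces. Baraud and Birgé [2016] obtained related bounds for $\rho$-estimators. We show that the minimax rate is $k\log\log n/n$ for $2\le k\le n^{1/5-\beta}$.

(ii) Let $\Gamma(f)$ be the sum of the numbers of facets of the maximal regions on which $\log f$ is affine. Feng et al. [2021] bounded the risk of the unrestricted MLE by a multiple of $\Gamma(f_0)\log^{9/2}n/n$ for $d=2$ and of $\Gamma(f_0)\log^8n/n$ for $d=3$. For a penalized MLE and the Hellinger loss, we replace both logarithmic factors by $\log\log n$. Their loss is stronger, and their oracle inequalities have leading constant one, which ours do not. Our bound in terms of $(k,N)$ also covers all $d\ge4$.

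(iii) In regression, Shen, Han and Han [2020] extended the iterated logarithm to univariate convex splines. The multivariate bounds of Han and Wellner [2016] and Kur et al. [2020] carry powers of $\log n$. Formula (1) exhibits a second cost, $\log(N/k)$ per facet, which is invisible in one dimension. Flags are known to govern floating bodies and random polytopes [Schütt, 1991; Bárány and Buchta, 1993]. Here they determine a minimax rate.

The proof starts from the dyadic splitting of Gao et al. [2020], in which an estimated change-point is described by a true change-point and the logarithm of its distance from it. In our setting a flag takes the place of the true change-point, and $d+2$ coefficients take the place of the distance. The main difficulty is to round all these coefficients at once without losing a factor that depends on $k$, even though the support moves. For this we adapt the contraction argument behind Kneser's [1951] inequality for parallel sets.

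### 1.2 Notation

Log-concave densities are taken to be upper semicontinuous. We write $\mathrm{KL}(f,g)=\int f\log(f/g)$, so that $d_H^2\le\mathrm{KL}$, and $\mathbb L_n(f)=\sum_i\log f(X_i)$. The number of flags of a polyhedron $P$ is $N(P)$. The bracketing entropy $H_{[\,]}(u,\mathcal H)$ is the logarithm of the least number of brackets $[f^-,f^+]$ with $d_H(f^-,f^+)\le u$ that cover $\mathcal H$. We put $t_-=\max(-t,0)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and may change between occurrences. Probabilities and expectations are outer ones where necessary.

### 1.3 Paper organization

Section 2 gives the risk bound for the constrained MLE and the entropy lemma behind it. Section 3 gives the lower bounds. Section 4 treats adaptation, and Section 5 contains the proofs.

## 2 Risk bounds

Let $n\ge d+1$, so that the likelihood is almost surely bounded over log-concave densities [Cule, Samworth and Stewart, 2010]. For $k\ge d+1$, let $\hat f_k\in\mathcal F_k$ be any estimator with
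$$\mathbb L_n(\hat f_k)\ge\sup_{f\in\mathcal F_k}\mathbb L_n(f)-1.$$

**Theorem 2.1.** *For every $d\ge1$, every $n,k\ge d+1$ and every log-concave density $f_0$,*
$$\mathbb E\,d_H^2(\hat f_k,f_0)\le C\inf_{g\in\mathcal F_k}\Big\{\mathrm{KL}(f_0,g)+\frac{r_n(k,N(g))}n\Big\}.$$

There are no assumptions on the sizes or shapes of the pieces, on their slopes, or on the tails beyond log-concavity. The bound involves only the flags of the approximating density $g$, although the estimator may have many more flags.

The theorem rests on the following lemma. For $A\ge1$, let $\mathcal G_A$ consist of the log-concave densities satisfying
$$f(x)\ge e^{-A}\ \text{ for }|x|\le1/A,\qquad f(x)\le e^{A-|x|/A}\ \text{ for all }x.$$
After an affine change of coordinates, the estimator lies in such a class with high probability.

**Lemma 2.1.** *Let $g\in\mathcal G_A$ be polyhedral with $N(g)\le N$, and let $0<u\le\min(\varepsilon,2)$. Then*
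$$H_{[\,]}\big(u,\{f\in\mathcal F_k\cap\mathcal G_A:d_H(f,g)\le\varepsilon\}\big)\le Ck\log\Big\{\Big(1+\frac Nk\Big)\frac\varepsilon u\log\frac{16}u\Big\},$$
*where $C$ depends only on $d$ and $A$.*

The proof describes each facet of $f$ by one symbol from an alphabet of size $N\{(\varepsilon/u)\log(16/u)\}^C$. The order of the symbols is irrelevant. This is why $N/k$ appears in place of $N$.

## 3 Minimax lower bounds

Write $R_n(\mathcal H)=\inf_{\hat f}\sup_{f_0\in\mathcal H}\mathbb E\,d_H^2(\hat f,f_0)$, where the infimum is over all estimators. For $d=1$, let $\mathcal L_k$ be the class of log-concave densities whose logarithm has at most $k$ affine pieces on the support. Then $\mathcal F_k\subset\mathcal L_k\subset\mathcal F_{k+2}$.

**Theorem 3.1.** *There is $k_0(d)$ with the following property. For every $\beta>0$ there are $c,n_0>0$, depending only on $d$ and $\beta$, such that*
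$$R_n(\mathcal F_{k,N})\ge c\,r_n(k,N)/n$$
*whenever $n\ge n_0$ and (2) holds. For $d=1$ and $n\ge n_0$, also $R_n(\mathcal L_2)\ge c\log\log n/n$.*

Taking $g=f_0$ in Theorem 2.1 now gives the minimax rates.

**Corollary 3.1.** *Fix $d$ and $\beta>0$, and let $n\ge n_0$. Then (1) holds under (2). In particular, for $k_0(d)\le k\le n^{\alpha_d-\beta}$,*
$$R_n(\mathcal F_k)\asymp\begin{cases}k\log\log n/n,&d\le2,\\ k(\log k+\log\log n)/n,&d\ge3.\end{cases}$$
*For $d=1$ and $2\le k\le n^{1/5-\beta}$, we have $R_n(\mathcal L_k)\asymp k\log\log n/n$.*

**Remark 3.1.** The transition occurs because a polyhedron in $\mathbb R^4$ with $k$ facets can have order $k^2$ vertices. A further $k$ facets can cut off any $k$ of these vertices, which embeds a sparse estimation problem in the model. By (1), an excess of flags is the only obstruction: under (2), if $N\asymp k$, the rate is $k\log\log n/n$ in every dimension.

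**Remark 3.2.** The class of all log-concave densities has minimax risk $n^{\alpha_d-1}$ up to logarithmic factors [Kim and Samworth, 2016; Kur, Dagan and Rakhlin, 2019]. Hence (1) fails if $\alpha_d$ is replaced by a larger exponent. We do not determine the logarithmic factors in the window $k=n^{\alpha_d+o(1)}$.

## 4 Adaptive estimation

For polyhedral $f$, put $\mathrm{pen}(f)=\lambda\,r_n(k(f),N(f))$. Let $\tilde f$ maximize $\mathbb L_n(f)-\mathrm{pen}(f)$ over all polyhedral densities, up to an additive error of one.

**Theorem 4.1.** *There is $\lambda_0(d)$ such that, for $\lambda\ge\lambda_0(d)$, $n\ge d+1$ and every log-concave $f_0$,*
$$\mathbb E\,d_H^2(\tilde f,f_0)\le C\inf_{g\ \mathrm{polyhedral}}\Big\{\mathrm{KL}(f_0,g)+\frac{\mathrm{pen}(g)}n\Big\}.$$
*If $d\le3$, then $\mathrm{pen}(g)\le C\lambda\,\Gamma(g)\log\log(16n)$.*

Since $r_n$ increases in both arguments, this single estimator attains all the rates in Corollary 3.1. We make no claim about the cost of computing $\hat f_k$ or $\tilde f$.

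## 5 Proofs

### 5.1 Proofs of upper bounds

We need three auxiliary lemmas, which are proved in Section 5.3.

**Lemma 5.1.** *(a) If $P\subset\mathbb R^{d+1}$ is a polyhedron and $H$ is a closed half-space meeting it, then $N(P\cap H)\le CN(P)$.*

*(b) For polyhedral $f$, we have $k(f)\le N(f)\le N_d(k(f))$. If $d\le3$, then $N(f)\le C\Gamma(f)$.*

**Lemma 5.2.** *Let $f_0$ be log-concave with mean zero and identity covariance. Let $\nu$ be a probability measure with $|\nu(H)-\int_Hf_0|\le1/20$ for all half-spaces $H$. Every log-concave density $f$ with $\int\log f\,d\nu\ge-B$ belongs to $\mathcal G_A$, where $A$ depends only on $d$ and $B$.*

**Lemma 5.3.** *Let $\mathcal H\subset\mathcal G_A$ and $r\ge1$. Suppose that*
$$H_{[\,]}(u,\{f\in\mathcal H:d_H(f,f_0)\le\varepsilon\})\le r\log(e\varepsilon/u)$$
*whenever $\varepsilon^2\ge r/n$ and $n^{-2}\le u\le\min(\varepsilon,2)$. Then, for $x\ge0$, with probability at least $1-Ce^{-x}$,*
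$$\mathbb L_n(f)-\mathbb L_n(f_0)\le-cn\,d_H^2(f,f_0)+C(r+x)\quad\text{for all }f\in\mathcal H.$$
*The constants depend only on $d$ and $A$.*

**Proof of Lemma 2.1.** In this proof constants may depend on $A$. Set
$$L=C_0\log\frac{16}u,\qquad\kappa=\frac{c_0u^2}{\varepsilon^2L^2},\qquad\tau=c_0u^2,\qquad\delta=\frac{c_0\kappa^2}L,$$
where $C_0$ is large and $c_0$ is small. In particular, $\kappa L^2\le c_0$. The constants in (3)–(9) do not depend on $c_0$ or $C_0$.

Write points of $\mathbb R^{d+1}$ as $z=(x,y)$. Let $\mathbf e=(0,1)$, $z_0=(0,A+1)$ and $\mu(dz)=e^{-y}dx\,dy$. For $f\in\mathcal G_A$,
$$B(z_0,1/A)\subset P_f\subset W:=\{y\ge|x|/A-A\}.$$
The set $W\cap\{y\le L+3\}$ has diameter at most $CL$, and $\mu(W\cap\{y\ge L\})\le CL^de^{-L}$.

For nonnegative functions $p,q$ and $0<s\le1$, define
$$E_s(p,q)=\int(p-e^sq)_+\,dx=\mu\{z\in P_p:z+s\mathbf e\notin P_q\}.$$
Then
$$d_H^2(p,q)\asymp\int_0^1\{E_s(p,q)+E_s(q,p)\}\,ds. \tag{3}$$
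Indeed, at a point where $q=e^{-v}p$ with $v\in[0,\infty]$, the contributions to both sides are of order $p\min(v^2,1)$. Exact representations of this type are given by Sason and Verdú [2016].

*Step 1: encoding the facets.* Let $Q=P_g\cap\{y\le L+3\}$. This polytope has at most $CN$ flags, by Lemma 5.1. For each nonempty proper face $F$ of $Q$, fix an affine function $m_F$ that is nonnegative on $Q$, vanishes there exactly on $F$, and has $m_F(z_0)=1$.

Every affine $m$ with $\min_Qm=0$ is a nonnegative combination of the $m_F$ along a single flag. To see this, suppose $m\ne0$ and let $F$ be its zero face. Subtract the largest multiple of $m_F$ that leaves the function nonnegative on $Q$. The remainder vanishes on $F$ and at another vertex, hence on a strictly larger face. Repeat until the remainder is zero, and extend the resulting chain to a flag.

Let $f$ belong to the class in the lemma. Identify each facet of $P_f$ with the affine function $\ell$ that vanishes on it and has $\ell(z_0)=1$. Its vertical slope $b=\ell(z+\mathbf e)-\ell(z)$ is nonnegative. Both $\ell$ and the $m_F$ are nonnegative on $B(z_0,1/A)$, so their gradients have norm at most $A$. With $t=\min_Q\ell$, write
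$$\ell=t+m,\qquad m=\sum_Fc_Fm_F,\qquad c_F\ge0,$$
where $F$ runs over the $d+1$ proper faces of a flag. The numbers $|t|$ and $c_F$ are at most $CL$.

Partition $[0,\infty)$ into the bins $[0,\delta\tau)$ and $[\delta\tau(1+\delta)^j,\delta\tau(1+\delta)^{j+1})$, $j\ge0$. The *symbol* of $\ell$ records the flag, the sign of $t$, and the bins of $|t|$ and of the $c_F$. The number $S$ of possible symbols is at most $N\{(\varepsilon/u)\log(16/u)\}^C$. The *code* of $f$ is the set of symbols of its facets. There are at most $\{e(1+S/k)\}^k$ codes. It therefore suffices to put all densities with a given code into one bracket of size $u$.

Fix a code and one density $f$ having it. Let $P^-$ be the intersection, and $P^+$ the closure of the union, of the sets $P_{f'}$ with this code. These closed sets are stable under upward translation, so $P^\pm=P_{f^\pm}$ for a bracket $[f^-,f^+]$ containing all such $f'$. By (3), we must bound $E_s(f,f^-)$ and $E_s(f^+,f)$. Fix $s\in(0,1]$.

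*Step 2: locating the disagreements.* For $w\in W\cap\{y<L\}$, define
$$\eta(w)=\min\Big\{\eta\ge0:z_0+\frac{w-z_0}{1+\eta}\in P_g-s\mathbf e\Big\},\qquad\zeta(w)=\eta(w)+\tau.$$
These functions are continuous and at most $CL$.

Let $\ell$ be a facet of $P_f$, and let $\ell'$ have the same symbol. Put $\bar\ell=m+|t|=\ell+2t_-$. Separating the coefficients in the lowest bin gives $\ell'-\ell=\Delta+\Delta_0$. Here $\Delta$ is affine with $|\Delta|\le\delta\bar\ell$ on $Q$, and $|\Delta_0|\le C\delta\tau L$ within distance $CL$ of $z_0$.

For $\sigma\in\{0,s\}$ and $\eta=\eta(w)$, the points
$$z'=z_0+\frac{w-z_0}{1+\eta}+s\mathbf e,\qquad z''=z'+\Big(s+\frac\sigma{1+\eta}\Big)\mathbf e$$
belong to $Q$, and
$$w-\sigma\mathbf e=2(1+\eta)z'-(1+\eta)z''-\eta z_0.$$
The coefficients on the right sum to one. Hence
$$\begin{aligned}|\Delta(w-\sigma\mathbf e)|&\le\delta\{2(1+\eta)\bar\ell(z')+(1+\eta)\bar\ell(z'')+\eta\bar\ell(z_0)\}\\&\le\delta\{3\bar\ell(w)+4\eta\bar\ell(z_0)+5(1+\eta)sb\}.\end{aligned}$$
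Since $\bar\ell(z_0)\le CL$ and $b\le A$, we obtain
$$|(\ell'-\ell)(w-\sigma\mathbf e)|\le C\delta\{|\ell(w)|+sb\}+C\delta L\{t_-+\zeta(w)\}. \tag{4}$$

Call $\ell$ *tight* at $w$ if
$$|\ell(w)|+sb\le\kappa^2\{t_-+\zeta(w)\}. \tag{5}$$
Let $B_s$ be the set of $w\in W\cap\{y<L\}$ at which some facet of $P_f$ is tight and every facet with $\ell(w)<0$ is tight. Both kinds of disagreement below height $L$ lie in $B_s$:

- Suppose $w-s\mathbf e\in P_f$ and $w\notin P^-$. No facet of $P_f$ is negative at $w$. Some pair $\ell,\ell'$ as above has $\ell'(w)<0$ and $\ell(w)\ge sb$. Then $|\ell(w)|+sb\le2|(\ell'-\ell)(w)|$, and (4) gives (5).
- Suppose $w-s\mathbf e\in P^+$ and $w\notin P_f$. Some facet is negative at $w$; let $\ell$ be any such facet. If $w-s\mathbf e\in P_{f'}$, take a facet $\ell'$ of $P_{f'}$ with the same symbol. Then $|\ell(w)|+sb=-\ell(w-s\mathbf e)\le|(\ell'-\ell)(w-s\mathbf e)|$, and (4) gives (5). The conclusion passes to the closure $P^+$ by continuity.

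Consequently,
$$E_s(f,f^-)+E_s(f^+,f)\le C\mu(B_s)+CL^de^{-L}. \tag{6}$$
Let $B_s''$ consist of the points of $B_s$ at which some tight facet satisfies $\zeta(w)\le\kappa t_-$. Let $B_s'=B_s\setminus B_s''$.

*Step 3: bounding $\mu(B_s')$.* At $w\in B_s'$, every tight facet has $t_-<\zeta(w)/\kappa$, and so $|\ell(w)|\le2\kappa\zeta(w)$. By the definition of $B_s$,
$$|\min_\ell\ell(w)|\le2\kappa\zeta(w)\le1/2.$$
Write $w=z_0+R\theta$ with $|\theta|=1$. Let $R_f$ and $R_g$ be the distances at which this ray leaves $P_f$ and $P_g-s\mathbf e$. Both are at least $1/A$. The last display shows that $R_f$ is finite, that $\min_\ell\ell(w)=1-R/R_f$, and that $R_f\le CL$. Moreover,
$$\eta(w)\le A(R-R_g)_+\le A\{(R_f-R_g)_++|R-R_f|\}.$$
Insert this in $|R-R_f|\le2\kappa R_f\zeta(w)$. Since $\kappa L$ is small,
$$|R-R_f|\le C\kappa L\{(R_f-R_g)_++\tau\}\le1/(2A).$$

On the interval $|R-R_f|\le1/(2A)$, the polar density $R^de^{-y}$ of $\mu$ is bounded by $C$ and varies by at most a constant factor. This interval contains a segment of length
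$$\min\{(R_f-R_g)_+,1/(2A)\}\ge(R_f-R_g)_+/(CL)$$
lying in $P_f\setminus(P_g-s\mathbf e)$. The latter set has measure $E_s(f,g)$. Integrating over the rays that meet $B_s'$ gives
$$\mu(B_s')\le C\kappa L^2E_s(f,g)+C\tau. \tag{7}$$

*Step 4: bounding $\mu(B_s'')$.* Let $\mathcal J$ be the set of facets with $t<0$ and $sb\le t_-/2$. A facet witnessing $w\in B_s''$ satisfies
$$|\ell(w)|+sb\le2\kappa^2t_-,\qquad0<\zeta(w)\le\kappa t_-\le C\kappa L, \tag{8}$$
so it belongs to $\mathcal J$. We may thus assume that $\mathcal J$ is nonempty. For $\ell\in\mathcal J$, write $m_\ell=\ell-t$ and $D_\ell=t_--sb\ge t_-/2$. Define
$$\psi=\min_{\ell\in\mathcal J}\frac{m_\ell}{D_\ell}=1+\min_{\ell\in\mathcal J}\frac{\ell+sb}{D_\ell},\qquad V(a)=\mu\{z\in Q:\psi(z)\le a\}.$$
If $\psi(z)<1$, then $z+s\mathbf e\notin P_f$. Hence $V(a)\le E_s(g,f)$ for $a<1$.

The convex cells $Q_\ell=\{z\in Q:\psi(z)=m_\ell(z)/D_\ell\}$ cover $Q$. After duplicates are discarded, they overlap in null sets. Each $Q_\ell$ contains a zero $z_\ell$ of $m_\ell$, because all the functions $m_\ell$ are nonnegative on $Q$ and vanish somewhere on it.

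For $0<\rho<1$, the homothety of ratio $\rho$ about $z_\ell$ maps $Q_\ell\cap\{\psi\le a\}$ into $Q_\ell\cap\{\psi\le\rho a\}$. It changes heights by at most $CL(1-\rho)$. Summing over the cells gives
$$V(\rho a)\ge\rho^{d+1}e^{-CL(1-\rho)}V(a).$$
In particular, with a constant that does not depend on the number of facets,
$$V(1+6\kappa)-V(1-6\kappa)\le C\kappa L\,V(1-6\kappa)\le C\kappa L\,E_s(g,f).$$

We now map $B_s''$ into this thin layer. Put
$$T(w)=z_0+\rho(w)(w-z_0)+s\mathbf e,\qquad\rho(w)=\frac1{(1+\eta(w))^2(1+\tau)}.$$
For $w\in B_s''$, we have $T(w)\in Q$ and $\zeta/2\le1-\rho\le2\zeta$. Every facet satisfies
$$\ell(Tw)+sb=\rho\,\ell(w)+(1-\rho)+2sb.$$
For the facet in (8), this is at most $4\kappa^2t_-+2\kappa t_-\le3\kappa t_-$. For every facet, the definition of $B_s$ gives $\ell(w)\ge-\kappa^2(t_-+\zeta)$, so the expression is at least $-\kappa^2t_-$. Therefore
$$1-6\kappa<\psi(Tw)\le1+6\kappa.$$

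Apart from the translation by $s\mathbf e$, the map $T$ is a homothety on $\{\eta=0\}$. On $\{\eta>0\}$ it is the radial inversion $R\mapsto R_g^2/\{(1+\tau)R\}$. On each part it is injective and, in polar coordinates, multiplies volume by $\rho^{d+1}$. On $B_s''$ this factor is at least $c$, and heights change by at most $1+CL\zeta\le C$. Thus
$$\mu(B_s'')\le C\kappa L\,E_s(g,f). \tag{9}$$

*Step 5: conclusion.* Insert (7) and (9) in (6), integrate over $s$, and apply (3) on both sides. This gives
$$d_H^2(f^-,f^+)\le C\kappa L^2\varepsilon^2+C\tau+CL^de^{-L}\le u^2$$
for suitable $c_0$ and $C_0$. ∎

**Proof of Theorem 2.1.** The models, the losses and differences of log-likelihoods are invariant under affine changes of coordinates. We may therefore assume that $f_0$ has mean zero and identity covariance.

Let $\mathcal E$ be the event that the empirical measure satisfies the half-space condition of Lemma 5.2 and that $n^{-1}\sum_i|X_i|\le2\sqrt d$. The Vapnik–Chervonenkis and Chebyshev inequalities give $\mathbb P(\mathcal E^c)\le C/n$.

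Let $g_0(x)\propto\exp(-\max_jv_j^Tx)$, where $v_1,\dots,v_{d+1}$ are the vertices of a fixed regular simplex centered at zero. Then $k(g_0)=d+1$, and $\mathbb L_n(g_0)\ge-Cn$ on $\mathcal E$. By Lemma 5.2, $\hat f_k\in\mathcal G_A$ on $\mathcal E$, for some $A=A(d)$.

Fix $g\in\mathcal F_k$. Since $d_H^2\le2$, we may assume $\mathrm{KL}(f_0,g)\le1$. The Gaussian distribution maximizes entropy for a given covariance, so
$$\int f_0\log g\ge-\tfrac d2\log(2\pi e)-1.$$
Lemma 5.2, with $\nu$ the law of $X_1$, gives $g\in\mathcal G_A$ after enlarging $A$.

Put $r=Cr_n(k,N(g))+n\,d_H^2(f_0,g)$. If $\varepsilon^2\ge r/n$, the ball of radius $\varepsilon$ about $f_0$ lies in the ball of radius $2\varepsilon$ about $g$. Lemma 2.1 therefore verifies the hypothesis of Lemma 5.3 for $\mathcal H=\mathcal F_k\cap\mathcal G_A$. It follows that, on $\mathcal E$,
$$cn\,d_H^2(\hat f_k,f_0)\le\mathbb L_n(f_0)-\mathbb L_n(g)+1+Cr+\xi,$$
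where $\xi\ge0$ and $\mathbb E\xi\le C$.

Markov's inequality gives $\mathbb P(\mathbb L_n(g)-\mathbb L_n(f_0)>x)\le e^{-x}$. Hence
$$\mathbb E\{\mathbb L_n(f_0)-\mathbb L_n(g)\}_+\le n\,\mathrm{KL}(f_0,g)+1. \tag{10}$$
Take expectations, and use $d_H^2\le\mathrm{KL}$ and $\mathbb P(\mathcal E^c)\le C/n$. ∎

**Proof of Theorem 4.1.** Keep the normalization, the event $\mathcal E$ and the density $g_0$ from the preceding proof. Every polyhedral $g$ has $\mathrm{pen}(g)\ge c\,\mathrm{pen}(g_0)$, so the risk bound is trivial if $\mathrm{pen}(g_0)>n$. Otherwise $\mathbb L_n(\tilde f)\ge-Cn$ on $\mathcal E$. Then $\tilde f\in\mathcal G_A$ on $\mathcal E$, with $A$ independent of $\lambda$.

Let $\mathcal H=\mathcal F_{k,N}\cap\mathcal G_A$. If the ball of radius $\varepsilon$ about $f_0$ meets $\mathcal H$, it lies in the ball of radius $2\varepsilon$ about a member of $\mathcal H$. By Lemma 2.1, Lemma 5.3 applies with $r=Cr_n(k,N)$. Use it with $x+k$ in place of $x$, for all pairs with $k\le N\le k^{d+1}$. Since $\sum_kk^{d+1}e^{-k}\le C$, we obtain
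$$\mathbb L_n(f)-\mathbb L_n(f_0)\le-cn\,d_H^2(f,f_0)+\lambda_0r_n(k(f),N(f))+\xi$$
for all polyhedral $f\in\mathcal G_A$. Here $\lambda_0=\lambda_0(d)\ge1$, $\xi\ge0$ and $\mathbb E\xi\le C$. For $\lambda\ge\lambda_0$, the definition of $\tilde f$ gives, on $\mathcal E$,
$$cn\,d_H^2(\tilde f,f_0)\le\mathbb L_n(f_0)-\mathbb L_n(g)+\mathrm{pen}(g)+1+\xi.$$
Now apply (10). The last assertion follows from Lemma 5.1(b) and $r_n(k,N)\le N+k\log\log(16n)$. ∎

### 5.2 Proofs of lower bounds

We use the following form of Fano's method.

**Lemma 5.4.** *Let $\Omega\subset\mathbb R^d$ have volume at most $C$, and let $|\varphi|\le C$ on $\Omega$. Let $w_{j,i}:\Omega\to[0,1]$, for $1\le j\le I$ and $1\le i\le M$, all vanish on a common set of volume at least $c$. Suppose that functions with different $j$ have disjoint supports, and that*
$$\|w_{j,i}\|_2^2\le C\gamma_0,\qquad\|w_{j,i}-w_{j,i'}\|_2^2\ge c\gamma_0\quad(i\ne i').$$
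*Let $\gamma_0=c_1\log M/n$, with $c_1$ sufficiently small and $M$ sufficiently large in terms of $c$ and $C$. Then the densities*
$$f_\omega\propto\exp\Big(-\varphi-\sum_jw_{j,\omega_j}\Big)\mathbb 1_\Omega,\qquad\omega\in\{1,\dots,M\}^I,$$
*have minimax risk at least a constant multiple of $I\log M/n$.*

*Proof.* Let $D=\sum_j(w_{j,\omega'_j}-w_{j,\omega_j})$, so that $|D|\le1$. All the densities are bounded above and below on $\Omega$. We have
$$\mathrm{KL}(f_\omega,f_{\omega'})\le\int(e^{-D}-1+D)f_\omega\le CI\gamma_0.$$
Also $\log(f_\omega/f_{\omega'})=D+a$ for a constant $a$, so $d_H^2(f_\omega,f_{\omega'})\ge c\|D+a\|_2^2$. The common zero set gives $a^2\le C\|D+a\|_2^2$. Hence $d_H^2(f_\omega,f_{\omega'})\ge c\|D\|_2^2$.

A Hamming ball of radius $I/2$ has at most $2^IM^{I/2}$ elements. For $M\ge16$, greedy selection therefore gives at least $M^{I/4}$ words at mutual distance at least $I/2$. The corresponding squared Hellinger distances are at least $cI\gamma_0$. Fano's lemma [Yu, 1997] bounds the error probability of any test among these words from below by
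$$1-\frac{CnI\gamma_0+\log2}{(I/4)\log M}\ge\frac12.\qquad∎$$

**Proof of Theorem 3.1.** We construct a base density with $J$ separate sites, and then insert a small convex function at each site. Throughout, $n$ is large in terms of $d$ and $\beta$.

*The base.* For an integer $q\ge2$, let $a$ be the piecewise linear interpolant of $t^2$ at the nodes $q^{-1}\mathbb Z$. Let $T_\xi(t)=2\xi t-\xi^2$ be the tangent to $t^2$ at a node $\xi$. Then
$$a(t)-T_\xi(t)\ge|t-\xi|/q,\quad\text{with equality if }|t-\xi|\le1/q. \tag{11}$$
We define a convex function $\varphi_0$, equal to $+\infty$ outside a polytope $\Omega$. Each site $\xi$ has local coordinates $u$ and an affine function $A_\xi$. There is also a common vertical scale $h\le1$.

For $d=1$, take $\Omega=[0,1]$ and $\varphi_0=a$ on $\Omega$. The sites are the $J=q-1$ interior nodes. Put $u=3q(x-\xi)$, $A_\xi=T_\xi$ and $h=1/(3q^2)$.

For $d\ge2$, take $\varphi_0=0$ on
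$$\Omega=\Big\{x\in[0,1]^{d-1}\times\mathbb R:\sum_{i<d}a(x_i)\le x_d\le d\Big\}.$$
The sites are the $J=(q-1)^{d-1}$ interior grid points of $[0,1]^{d-1}$. Put
$$u_i=3q(x_i-\xi_i)\ \ (i<d),\qquad u_d=3q^2\Big(x_d-\sum_{i<d}T_{\xi_i}(x_i)\Big),$$
and let $A_\xi=-u_d$ and $h=1$. By (11), $\Omega$ lies in the cone $\{u_d\ge\sum_{i<d}|u_i|\}$ and coincides with it on $\{|u|_\infty\le2\}$.

In both cases the following properties hold.

- **(a)** The function $(\varphi_0-A_\xi)/h$ is at least $|u|_\infty$ everywhere. It is at most $1/4$ on a cube $U$, in the coordinates $u$, that depends only on $d$.
- **(b)** The sets $S_\xi=\{|u|_\infty\le1\}$ are disjoint and miss a part of $\Omega$ of volume at least $c$. Above a neighborhood of $S_\xi$, the epigraph of $\varphi_0$ is defined by at most $C$ inequalities.
- **(c)** This epigraph has at most $CJ$ vertices, each on at most $C$ facets. It therefore has at most $CJ$ facets and flags.
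- **(d)** If $dx=v\,du$, then $vh^2\asymp J^{-1/\alpha_d}$.

We will take $J\le k$. Then (d) and (2) give $nvh^2\ge cn^\beta$.

*Insertion.* Fix a homothety $\iota$ from $U$ onto $[-2,2]^d$. For a convex piecewise affine function $\psi$ on $\mathbb R^d$ with $|\psi(0)|\le1$ and Lipschitz constant at most $10$, put $\Psi=1/2+c_2\,\psi\circ\iota$. For a small $c_2=c_2(d)$, we have $\Psi\ge1/4$ on $U$ and $\Psi(u)<\max(1,|u|_\infty)$ everywhere. Given one such $\psi_\xi$ for each site, define
$$\varphi=\max\Big\{\varphi_0,\ \max_\xi(A_\xi+h\Psi_\xi)\Big\},$$
where $\Psi_\xi$ is evaluated in the coordinates of site $\xi$.

By (a), the term indexed by $\xi$ is strictly below $\varphi_0$ outside the interior of $S_\xi$, and it equals $\varphi$ on $U$. Also $0\le\varphi-\varphi_0\le1$ on $\Omega$.

Suppose that the epigraph of each $\psi_\xi$ has at most $k'$ facets and $N'$ flags. Then the density $f\propto e^{-\varphi}$ satisfies
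$$k(f)\le CJk',\qquad N(f)\le CJN'. \tag{12}$$
The first bound is immediate from (c). For the second, count flags by their vertices; the flags at a vertex depend only on the polyhedron near it. Vertices outside the sites contribute at most $CJ$, by (c). Above $S_\xi$, the polyhedron is locally an affine copy of the epigraph of $\psi_\xi$, cut by at most $C$ half-spaces. By Lemma 5.1(a), the vertices there contribute at most $CN'$.

The modifications of $\psi_\xi$ used below depend on one or three coordinates, and are supported in $[-2,2]$ in each of these. The resulting change in $\varphi$ vanishes outside $S_\xi$. It is at most $h$ times the change in $\Psi_\xi$ in absolute value, with equality on $U$. Its squared $L_2$ norm is therefore of order $vh^2$ times the squared norm of the modification in its own coordinates. In view of Lemma 5.4, set
$$\gamma=\frac{c_1\log M}{nvh^2}\le Cn^{-\beta}\log M. \tag{13}$$

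*Part 1: the term $k\log\log n$.* Let $M=\lfloor\beta\log n/5\rfloor$ and $\theta_i=2^i\sqrt\gamma$ for $1\le i\le M$. By (13), $\theta_i\le4^{-i}$. At each site start from $\psi(u)=|u_1|$ and allow the alternatives
$$\psi_i(u)=\max\{|u_1|,\ u_1+\theta_i(1-4^iu_1)\}.$$
As in Gao et al. [2020], the height of an alternative is matched to its width.

The difference $\psi_i-\psi$ lies between $0$ and $\theta_i$, vanishes for $|u_1|\ge4^{-i}$, and equals $\theta_i(1-4^iu_1)$ on $[0,4^{-i}]$. Its squared norm is at most $2\gamma$. If $i<i'$, then $\psi_{i'}-\psi_i\ge\theta_{i'}/4$ on $[0,4^{-i'-1}]$, so their squared distance is at least $\gamma/64$.

Here $k'$ and $N'$ are bounded. For $k\ge k_0(d)$ we can choose $q$ so that $J\asymp k$ and both bounds in (12) are at most $k$. All the resulting densities lie in $\mathcal F_{k,N}$. Lemma 5.4 with $I=J$ gives
$$R_n(\mathcal F_{k,N})\ge ck\log\log n/n.$$
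This proves the theorem when $N/k\le\log n$, and in particular when $d\le2$.

For $\mathcal L_2$, apply Lemma 5.4 directly with $\Omega=[0,1]$, $\varphi=0$, $I=1$ and $w_{1,i}(x)=\theta_i(1-4^ix)_+$. Here $M=\lfloor(\log n)/5\rfloor$ and $\gamma=c_1\log M/n$.

*Part 2: the term $k\log(N/k)$.* Now let $d\ge3$ and $N/k>\log n$. Put
$$M=\lfloor\min\{N/k,\ \sqrt k,\ n^{\beta/10}\}\rfloor.$$
Since $N/k\le k^d\le n^d$, the number $M$ is large and $\log M\ge c(d,\beta)\log(N/k)$.

Let $a_M$ interpolate $t^2$ at $0,1/M,\dots,(M+1)/M$, with the end pieces continued linearly. At each site start from
$$\psi(u)=\max\{a_M(u_1)+u_3,\ a_M(u_2)-u_3\}.$$
In the coordinates $(u_1,y-u_3)$ and $(u_2,y+u_3)$, its epigraph is the product of two planar polyhedra with $M$ vertices each, times $\mathbb R^{d-3}$. The four-dimensional product has $M^2$ vertices, each on four facets.

Define $\theta$ by $M^2\theta^5=\gamma$. By (13) and $M\le n^{\beta/10}$, we have $\theta\le1/(8M^2)$. For $1\le j,i\le M$, let
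$$\ell_{j,i}(u)=\tfrac12T_{j/M}(u_1)+\tfrac12T_{i/M}(u_2)+\theta.$$
Applying (11) with mesh $1/M$ gives
$$(\ell_{j,i}-\psi)_+=\Big(\theta-\frac{|u_1-j/M|+|u_2-i/M|}{2M}-\Big|u_3+\frac{a_M(u_1)-a_M(u_2)}2\Big|\Big)_+.$$
As functions of three variables, these have disjoint supports in $[-2,2]^3$. Their squared norms are of order $M^2\theta^5=\gamma$.

For each row $j$ choose one index $i_j$, and replace $\psi$ by $\max(\psi,\ell_{1,i_1},\dots,\ell_{M,i_M})$. Each new facet cuts off one vertex of the product, and the cuts are disjoint. Hence $k'\le CM$ and $N'\le CM^2$.

Since $k/M\ge\sqrt k$ is large, we can choose $J\asymp k/M$ so that (12) gives at most $k$ facets and at most $kM\le N$ flags. Apply Lemma 5.4 to the $I=JM\asymp k$ pairs consisting of a site and a row. It yields
$$R_n(\mathcal F_{k,N})\ge ck\log M/n\ge c(d,\beta)\,r_n(k,N)/n.\qquad∎$$

### 5.3 Proofs of auxiliary results

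**Proof of Lemma 5.1.** (a) A nonempty face $G$ of $P\cap H$ equals $F\cap H$ or $F\cap\partial H$, where $F$ is the smallest face of $P$ containing $G$. Along a flag of $P\cap H$ these faces $F$ are nested, so they belong to one flag of $P$. That flag has at most $d+2$ members. It can therefore arise from at most $4^{d+2}$ flags of $P\cap H$.

(b) Each facet lies in a flag, and each flag contains one facet, so $k(f)\le N(f)$. Each proper face in a flag is the intersection of the next larger face with a facet. Hence $N(f)\le k(f)^{d+1}$.

A planar polyhedron with $k$ edges has at most $2k$ flags. In a three-dimensional polyhedron with $k$ facets, the adjacency graph of the facets is simple and planar. There are thus at most $3k$ edges, each in at most four flags. This gives $N(f)\le12k(f)$ for $d\le2$.

Every region of affinity has a facet, and every facet of the support contains a facet of such a region. Hence $k(f)\le2\Gamma(f)$, which settles the last claim for $d\le2$. For $d=3$, apply the three-dimensional bound to each facet of $P_f$. This shows that $N(f)$ is at most $24$ times the number of two-dimensional faces. At most $\Gamma(f)$ of these faces lie in a nonvertical facet. The others correspond to edges of the support, of which there are at most $3\Gamma(f)$. ∎

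**Proof of Lemma 5.2.** Constants here may depend on $B$. Each one-dimensional marginal of $f_0$ has density at most one and puts mass at least $1/e$ on either side of zero [Lovász and Vempala, 2007, Section 5]. Thus $\nu$ gives mass at most $1/5$ to every slab of width $1/10$. It gives mass more than $1/5$ to every half-space whose boundary meets $B(0,1/10)$.

Let $S=\max f\ge e^{-B}$. The set $\{f\ge S/e\}$ has volume at most $e/S$. By concavity along rays from a mode, $\{f\ge Se^{-t}\}$ has volume at most $et^d/S$ for $t\ge1$. A convex set of volume $V$ lies in a slab of width $CV^{1/d}$. So, if $S$ is large, $\{f\ge1/S\}$ lies in a slab of width $1/10$, and
$$-B\le\int\log f\,d\nu\le\tfrac15\log S-\tfrac45\log S.$$
This proves $S\le C$.

Markov's inequality for $\log(S/f)$ now gives $\nu\{f\ge c\}\ge4/5$. The closed convex set $\{f\ge c\}$ must contain $B(0,1/10)$, since otherwise it would miss a half-space of mass more than $1/5$.

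Finally, the convex set $\{f\ge c/e\}$ contains this ball and has volume at most $e/c$. It therefore lies in an open ball $B(0,C)$. On the boundary of that ball, $\log f\le\log f(0)-1$. Concavity along rays from zero gives the exponential upper bound. ∎

**Proof of Lemma 5.3.** Theorem 1 of Wong and Shen [1995] provides universal constants $c_1,\dots,c_4>0$ with the following property. If a class $\mathcal P$ of densities satisfies
$$\int_{\varepsilon^2/2^8}^{\sqrt2\varepsilon}H_{[\,]}^{1/2}(u/c_3,\mathcal P)\,du\le c_4\sqrt n\,\varepsilon^2, \tag{14}$$
then, with probability at least $1-4e^{-c_2n\varepsilon^2}$, every $f\in\mathcal P$ with $d_H(f,f_0)\ge\varepsilon$ satisfies $\mathbb L_n(f)-\mathbb L_n(f_0)\le-c_1n\varepsilon^2$.

Put $\varepsilon_0^2=C_1(r+x)/n$ with $C_1$ large. First suppose $\varepsilon_0^2>1/2$. The class $\mathcal G_A$ has the integrable envelope $e^{A-|\cdot|/A}$. Markov's inequality for its likelihood ratio shows that, with probability at least $1-e^{-x}$,
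$$\sup_{f\in\mathcal G_A}\{\mathbb L_n(f)-\mathbb L_n(f_0)\}\le Cn+x.$$
The claim follows because $n\le2C_1(r+x)$ and $d_H^2\le2$.

Now suppose $\varepsilon_0^2\le1/2$, so that $n\ge2C_1$. For each $\varepsilon=2^j\varepsilon_0\le\sqrt2$, $j\ge0$, take $\mathcal P=\{f\in\mathcal H:d_H(f,f_0)\le2\varepsilon\}$. By hypothesis, the integral in (14) is at most $C\varepsilon\sqrt r$, so (14) holds. A union bound over $j$ proves the claim for all $f$ with $d_H(f,f_0)\ge\varepsilon_0$.

For the remaining densities, adjoin an atom $*$ to the sample space, and replace $f$ by $(1-\varepsilon_0^2)f+\varepsilon_0^2\delta_*$. This does not increase bracketing numbers. Each new density is at distance at least $\varepsilon_0$ from $f_0$. Applying the same theorem with $\varepsilon=\varepsilon_0$ gives, outside an event of probability $4e^{-c_2n\varepsilon_0^2}$,
$$\mathbb L_n(f)-\mathbb L_n(f_0)\le-n\log(1-\varepsilon_0^2)\le2n\varepsilon_0^2\le3n\varepsilon_0^2-n\,d_H^2(f,f_0).\qquad∎$$
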